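# A Complexity Dichotomy for Distance-Based Revision of Answer Set Programs

Claude

*Autonomous unpublished manuscript*

---

Delgrande, Schaub, Tompits, and Woltran revise logic programs by minimising a distance between SE models. They show that entailment from a revised program is no harder than reasoning with a disjunctive program. We ask for which distances this remains true of the *answer sets* of the revised program. Our distances are the polynomial-time preorders on changes that are invariant under renaming of atoms, strictly monotone, and satisfy a cancellation law.

There are exactly two cases. If a distance depends only on the numbers of inserted and deleted atoms, the existence of an answer set is $\Sigma_2^P$-complete after any positive number of revisions, and the result can be translated in polynomial time into one disjunctive program with auxiliary atoms. For every other distance, the problem is $\Sigma_{k+2}^P$-complete after $k\ge1$ revisions and PSPACE-complete for unbounded $k$. Moreover, a single revision then has no polynomial-size translation, even with auxiliary atoms, unless the polynomial hierarchy collapses.

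Set-containment revision falls under the second case. Among the distances that treat insertion and deletion alike, cardinality is the only one under the first. We also show that cautious reasoning with the two associated merging operators is $\Pi_3^P$-complete, and that revising by a bounded number of rules at a time stays in $\Sigma_2^P$ for every distance.

---

## 1. INTRODUCTION

A logic program is usually written in order to compute its answer sets, and this remains so after the program has been revised. The approach of Delgrande et al. [2009] defines revision without reference to answer sets. A program is identified with its set of *SE models* [Turner 2003], and the revision of $P$ by $Q$ keeps those SE models of $Q$ that are nearest to the SE models of $P$. Nearness is measured by set containment, following Satoh [1988], or by cardinality, following Dalal [1988]. The authors favour containment, and remark that other distances could serve as well.

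They also conclude that their operators add no complexity to the base formalism. The evidence concerns SE models: deciding whether all SE models of the revision satisfy a further program is in $\Pi_2^P$, and fixed programs can enumerate these SE models. However, an answer set is defined by the *absence* of certain SE models, and the canonical program for a set of SE models may be exponentially large. This suggests the following question.

> For which distances is reasoning with the answer sets of a revised program no harder than reasoning with the answer sets of a program?

We answer it for all polynomial-time distances satisfying three conditions. The names of atoms are irrelevant, a change is strictly smaller than any change properly containing it, and adding the same atom to two changes creates no new preference between them. Say that such a distance *counts* if any two changes with the same number of insertions and the same number of deletions are tied.

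If the distance counts, any sequence of revisions can be compiled in polynomial time into one disjunctive program with auxiliary atoms. If it does not, each revision adds one level of the polynomial hierarchy. This happens already when a normal program is revised by facts and one-atom constraints. In particular, it is $\Sigma_3^P$-complete to decide whether one set-containment revision has an answer set. Unless the hierarchy collapses, we thus obtain a computational characterisation of cardinality among the distances that treat insertion and deletion alike.

The dividing line is specific to logic programs. There is a distance that induces exactly Dalal's operator on classical models and still lies on the hard side. The reason is that SE models are compared lexicographically, so that the first components are consulted only when the second ones are *tied*. Classical revision does not distinguish ties from incomparability, whereas revision of programs does.

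After the preliminaries, Section 3 presents the dichotomy, and Section 4 treats merging. Section 5 determines when a revised program can be handed to an answer set solver. We close with a discussion. All proofs are in the appendix.

## 2. BACKGROUND AND FORMAL PRELIMINARIES

### 2.1 Answer Set Programming

We fix a countably infinite supply of atoms. A *program* over a finite alphabet $\mathcal A$ is a finite set of rules
$$H^+;\,{\sim}H^-\leftarrow B^+,\,{\sim}B^-\qquad(H^+,H^-,B^+,B^-\subseteq\mathcal A).$$
It is *disjunctive* if $H^-=\emptyset$ in every rule, *normal* if in addition $|H^+|\le1$, and *positive* if $\sim$ does not occur. A *denial* is a rule $\leftarrow a$. A *literal program* consists of facts $a\leftarrow$ and denials, with no atom occurring in both.

Classical models are obtained by reading rules as clauses. The reduct $P^Y$ contains $H^+\leftarrow B^+$ for each rule of $P$ with $H^-\subseteq Y$ and $B^-\cap Y=\emptyset$. A pair $(X,Y)$ with $X\subseteq Y\subseteq\mathcal A$ is an *SE model* of $P$ if $Y\models P$ and $X\models P^Y$. It is *total* if $X=Y$. We write $SE(P)$ for the set of SE models, and $P\models_sR$ for $SE(P)\subseteq SE(R)$.

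A set $Y$ is an *answer set* of $P$ iff $(Y,Y)$ is the one and only SE model with second component $Y$. A set of pairs $X\subseteq Y$ has the form $SE(P)$ iff it contains $(Y,Y)$ whenever it contains $(X,Y)$ [Cabalar and Ferraris 2007]. We may therefore specify programs by their SE models.

### 2.2 Complexity

Let $\varphi$ be a formula in conjunctive normal form over disjoint sets of variables $V_0,\dots,V_n$, where $n\geq1$. Put
$$\psi_0=\varphi,\qquad\psi_{j+1}=\neg\exists V_j\,\psi_j\quad(0\le j<n).\tag{1}$$
The free variables of $\psi_j$ lie in $V_{\ge j}=V_j\cup\dots\cup V_n$. We call $\psi_n$ an *alternating formula with $n$ blocks*. We use the following standard facts [Stockmeyer 1976; Wrathall 1976].

- For fixed $n$, satisfiability of such formulas is $\Sigma_{n+1}^P$-complete and validity is $\Pi_n^P$-complete. Both problems are PSPACE-complete if $n$ is unbounded.
- For each language in $\Pi_n^P$, its words of any given length are the models of such a formula, computable in time polynomial in that length.

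If $\Pi_n^P\subseteq\Sigma_n^P/\mathrm{poly}$, then the polynomial hierarchy collapses [Yap 1983].

The existence of an answer set is in $\Sigma_2^P$ for all programs. It is $\Sigma_2^P$-hard for disjunctive ones, by the following *saturation* construction of Eiter and Gottlob [1995]. Given a formula $\theta$ in disjunctive normal form over $V\cup W$, one can compute in polynomial time a disjunctive program whose answer sets, restricted to $V$, are exactly the models of $\forall W\theta$.

### 2.3 Complexity of Belief Change

In propositional logic, inference is $\Pi_2^P$-complete for Satoh's operator and $\Theta_2^P$-complete for Dalal's [Eiter and Gottlob 1992]. Liberatore and Schaerf [2001] treat model checking. Closest to our upper bounds is the work of Cadoli et al. [1999] on the size of revised knowledge bases. They show that, with new letters, Dalal's operator and revision by formulas of bounded size admit compact representations, also under iteration. They also show that Satoh's operator in general does not, unless the hierarchy collapses. We take from them the idea of recording the minimal distances of all steps, and the use of advice classes for bounds on size.

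Nested minimisation is known to climb the polynomial hierarchy for right-nested counterfactuals [Eiter and Gottlob 1996] and for nested circumscription [Cadoli et al. 2005]. These results each concern a particular way of minimising over classical models. Our lower bound has to work for all non-counting distances, including one under which the classical models evolve as in Dalal's revision.

For logic programs, Delgrande et al. [2009] prove that $P*Q\models_sR$ is $\Pi_2^P$-complete for set-containment revision, and in $\Theta_2^P$ for cardinality-based revision. A journal version appeared as Delgrande et al. [2013]; we follow the definitions of the 2009 version throughout. Schwind and Inoue [2016] characterise the operators satisfying the revision postulates and transfer complexity results from the propositional case. Slota and Leite [2014] study updates based on SE models. The complexity of answer sets has been analysed for operators that act on rules, for example by Eiter et al. [2002]. We know of no earlier determination of this complexity for the distance-based operators, nor of a classification of the distances.

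## 3. REVISION UNDER AN ARBITRARY DISTANCE

### 3.1 Distances and Operators

A *change* is a pair $c=(I,D)$ of disjoint finite sets of atoms, the *inserted* and the *deleted* ones. Its *type* is $(|I|,|D|)$, and its *size* is $|I|+|D|$. The change from $Z$ to $Y$ is
$$\delta(Z,Y)=(Y\setminus Z,\;Z\setminus Y).$$
We write $\sqsubseteq$ for componentwise inclusion of changes. For a preorder $\preceq$, the strict part is $\prec$, and $c\approx c'$ ("tied") means $c\preceq c'\preceq c$.

DEFINITION 1. *A* distance *is a polynomial-time decidable preorder $\preceq$ on changes with the following properties.*

(D1). *If $c\preceq c'$, then $\pi c\preceq\pi c'$ for every permutation $\pi$ of the atoms.*

(D2). *If $c\sqsubseteq c'$ and $c\ne c'$, then $c\prec c'$.*

(D3). *Let $d,d'$ arise from $c,c'$ by adding an atom that occurs in neither, either as an insertion to both or as a deletion to both. If $d\preceq d'$, then $c\preceq c'$.*

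DEFINITION 2. *A distance* counts *if any two changes of the same type are tied. It is* symmetric *if $(I,D)\approx(I',D')$ whenever $I\cup D=I'\cup D'$.*

Table I gives examples. Cardinality is the only symmetric distance that counts. Indeed, such a distance ties all changes of equal size, and (D2) then orders the sizes.

**Table I. Examples of Distances.**

| Name | $(I,D)\preceq(I',D')$ iff | Counts |
|---|---|---|
| cardinality | $\lvert I\cup D\rvert\le\lvert I'\cup D'\rvert$ | yes |
| weighted | $2\lvert I\rvert+\lvert D\rvert\le2\lvert I'\rvert+\lvert D'\rvert$ | yes |
| Pareto | $\lvert I\rvert\le\lvert I'\rvert$ and $\lvert D\rvert\le\lvert D'\rvert$ | yes |
| containment | $I\cup D\subseteq I'\cup D'$ | no |
| mixed | $\lvert I\rvert\le\lvert I'\rvert$ and $D\subseteq D'$ | no |
| rigid cardinality | $I\cup D=I'\cup D'$ or $\lvert I\cup D\rvert<\lvert I'\cup D'\rvert$ | no |

Given programs $P$ and $Q$, a *move* leads from a source $(U,Z)\in SE(P)$ to a target $(X,Y)\in SE(Q)$. Its *cost* is the pair $(h,t)$ consisting of the *here-change* $h=\delta(U,X)$ and the *there-change* $t=\delta(Z,Y)$. Costs are preordered lexicographically:
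$$(h,t)\preceq(h',t')\quad\text{iff}\quad t\prec t',\ \text{ or }\ t\approx t'\text{ and }h\preceq h'.$$
A move is *optimal* if no move has a strictly smaller cost. It is *there-optimal* if no move has a strictly smaller there-change. Optimal moves are there-optimal.

DEFINITION 3. *The* revision $P\circ Q$ *under $\preceq$ has the SE models of $Q$ if there is no move. Otherwise, its SE models are the targets of the optimal moves, together with $(Y,Y)$ for each target $(X,Y)$ of a there-optimal move.*

For containment and cardinality, this gives the operators $*$ and $*_c$ of Delgrande et al. [2009, Definitions 8 and 11]. Their *weak revision* $*_w$ is obtained from $*$ by replacing "there-optimal" with "optimal".

For illustration, let $Q=\{\leftarrow p,\ \leftarrow q,\ \leftarrow w\}$ and
$$P=\{p\leftarrow{\sim}q,\quad q\leftarrow{\sim}p,\quad\leftarrow p,q,\quad\leftarrow{\sim}u,\quad\leftarrow{\sim}w,\quad u\leftarrow p,\quad w\leftarrow q\}.$$
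The non-total SE models of $P$ are $(pu,puw)$ and $(qw,quw)$. Their cheapest moves are
$$(pu,puw)\to(u,u)\qquad\text{and}\qquad(qw,quw)\to(\emptyset,u).$$
Under cardinality the two there-changes are tied. The first move then wins on its here-change, and $\{u\}$ is an answer set of the revision. Under containment or rigid cardinality the there-changes are incomparable. So $(\emptyset,u)$ survives, and there is no answer set.

A *history of length $k$* is a sequence $\langle P,Q_1,\dots,Q_k\rangle$ of programs, given together with its alphabet. Its SE models and answer sets are those of $(\cdots(P\circ Q_1)\circ\cdots)\circ Q_k$. A history of length $0$ is a program.

### 3.2 Complexity of Revision

In the example, a distance that does not count separates the moves into groups, and here-changes compete only within a group. Our central construction uses exponentially many groups, each of which evaluates a quantifier.

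THEOREM 1. *Fix a distance that does not count. Given $k\ge1$ and an alternating formula $\psi$ with $k+1$ blocks, one can compute in polynomial time a history $\langle P,Q_1,\dots,Q_k\rangle$ whose answer sets, restricted to the free variables of $\psi$, are exactly the models of $\psi$. Here, $P$ is normal and each $Q_j$ is a literal program.*

Together with matching upper bounds, this yields the main result.

THEOREM 2. *Fix a distance, and consider the problem whether a given history has an answer set.*

*(1) If the distance counts, the problem is $\Sigma_2^P$-complete, both for each fixed length $k\ge1$ and for unbounded length.*

*(2) Otherwise, it is $\Sigma_{k+2}^P$-complete for each fixed length $k\ge1$, and PSPACE-complete for unbounded length.*

*In all cases, hardness holds for a normal program revised by literal programs.*

The same construction settles iterated entailment and covers weak revision.

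THEOREM 3. *(1) Fix a distance that does not count. Deciding $P\circ Q_1\circ\dots\circ Q_k\models_sR$ is $\Pi_{k+1}^P$-complete for each fixed $k\ge1$, and PSPACE-complete for unbounded $k$.*

*(2) The completeness results of Theorem 2(2) hold for both $*$ and $*_w$, with hardness already for a normal program revised by sets of denials.*

For containment and $k=1$, the first part gives the $\Pi_2^P$-completeness proved by Delgrande et al. [2009].

### 3.3 Remarks

The dichotomy is not the distinction between total and partial preorders, since the Pareto distance is partial and counts. Nor can it be read off the classical models. Cardinality and rigid cardinality have the same strict part, so they assign the same classical models to every history. Yet they lie on opposite sides. Default negation is needed to tell them apart.

THEOREM 4. *On histories of positive programs, cardinality and rigid cardinality yield the same SE models.*

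Hence "normal" cannot be replaced by "positive" in Theorem 2(2), unless the polynomial hierarchy collapses.

Under the same proviso, neither (D1) nor (D3) can simply be omitted. Without (D1), we may give different atoms different weights and compare sums of weights. Without (D3), we may compare changes of size one by containment, and all other pairs by cardinality. Neither preorder counts, but the $\Sigma_2^P$ upper bound applies to both (see Lemma 4 and the comment following it).

## 4. MERGING LOGIC PROGRAMS

Delgrande et al. [2009, Definitions 13 and 15] also introduce *arbitration* $\nabla$ and *basic merging* $\Delta$. Both select components of minimal tuples of classical models and of SE models, with one entry for each program. Tuples are compared by containment of differences between their entries. For two satisfiable programs, their Theorem 12 gives
$$SE(\Delta(\langle Q,P\rangle))=SE(P*Q),\qquad SE(\nabla(\langle P,Q\rangle))=SE(P*Q)\cup SE(Q*P).\tag{2}$$
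They show that entailment $\models_s$ from a merged program is $\Pi_2^P$-complete. Passing to answer sets again adds a level.

THEOREM 5. *Given a sequence $\Psi$ of satisfiable programs and an atom, it is $\Pi_3^P$-complete to decide whether the atom belongs to all answer sets of $\nabla(\Psi)$. The same holds for $\Delta(\Psi)$. Hardness holds for two programs, one normal and the other a set of denials.*

## 5. COMPUTING REVISED ANSWER SETS VIA ANSWER SET PROGRAMMING

To use a solver, we need a program with the right answer sets. We allow it to contain auxiliary atoms.

DEFINITION 4. *A history $\mathcal H'$ over $\mathcal A'\supseteq\mathcal A$* simulates *a history $\mathcal H$ over $\mathcal A$ if the answer sets of $\mathcal H$ are exactly the sets $Y\cap\mathcal A$, where $Y$ is an answer set of $\mathcal H'$.*

THEOREM 6. *Fix a distance and a number $r$. From a history $\langle P,Q_1,\dots,Q_k\rangle$ of any length, a simulating disjunctive program can be computed in polynomial time in each of the following cases:*

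*(1) the distance counts;*

*(2) every $Q_j$ has at most $r$ rules.*

Thus, under containment, any number of revisions by single rules stays on the second level, while one revision by a set of denials reaches the third.

For a distance that does not count, it is in general not even possible to save one revision.

THEOREM 7. *Fix a distance that does not count, and let $k\ge1$. Every history of length $k$ is simulated by a history of length $k-1$ of polynomially bounded size iff $\Pi_{k+1}^P\subseteq\Sigma_{k+1}^P/\mathrm{poly}$.*

Theorems 2, 6, and 7 combine to the characterisation announced above.

COROLLARY 1. *Suppose that the polynomial hierarchy does not collapse. For a distance, the following are equivalent.*

*(1) The distance counts.*

*(2) Deciding whether $P\circ Q$ has an answer set is in $\Sigma_2^P$.*

*(3) Every history $\langle P,Q\rangle$ is simulated by a program of polynomial size.*

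*(4) Every history is simulated by a disjunctive program computable in polynomial time.*

*Among symmetric distances, these conditions hold for cardinality only.*

## 6. DISCUSSION

We have classified the distances satisfying (D1)–(D3) by the cost of reasoning with the answer sets of revised programs. Counting distances keep revision within disjunctive answer set programming. Under any other distance, each revision has the power of a quantifier.

This bears on the choice between the two operators of Delgrande et al. [2009]. Their objection to cardinality is that it compares changes to unrelated atoms. Our results show that these comparisons are what keeps the complexity down. Even declaring different sets of changed atoms of equal size incomparable, with every strict preference left intact, brings the full increase. One who prefers containment can avoid the increase by revising with a bounded number of rules at a time, although this will in general change the result.

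Our classification concerns the lexicographic comparison of SE models in Definition 3. We have not classified other ways of combining the two components, nor distances that give atoms individual priorities.

## A. APPENDIX

### A.1 Proof of Theorem 1

We first extract large antichains from a distance that does not count.

LEMMA 1. *(a) Under any distance, two changes of the same type are tied or incomparable.*

*(b) If the distance does not count, there is an $m_0$ such that one of the following holds.*

(Del). *For all $m\ge m_0$, distinct changes of type $(m,m)$ with the same insertions are incomparable.*

(Ins). *For all $m\ge m_0$, distinct changes of type $(m,m)$ with the same deletions are incomparable.*

PROOF. (a) If $c,c'$ have the same type, then $c'=\pi c$ for a permutation $\pi$ of finite order $n$. By (D1), $c\preceq c'$ implies $c\preceq\pi c\preceq\dots\preceq\pi^nc=c$. Hence $c\approx c'$.

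(b) A *replacement* exchanges one inserted or deleted atom of a change for an atom not occurring in that change. Any two changes of the same type are connected by replacements, via a change on atoms occurring in neither. As the distance does not count, some replacement relates two changes that are not tied. Suppose that it replaces a deleted atom. The other case is symmetric and yields (Ins).

Let $m_0$ be the larger component of the type of these two changes, and let $m\ge m_0$. Add common new atoms to both until their type is $(m,m)$. By (D3), they are still not tied. By (D1), *no* replacement of a deleted atom in a change of type $(m,m)$ is a tie.

Now suppose that $(I,D)\approx(I,D')$ have type $(m,m)$ and $D\ne D'$. Choose $x\in D\setminus D'$ and a new atom $y$. Transposing $x$ and $y$ fixes $(I,D')$, so
$$(I,(D\setminus\{x\})\cup\{y\})\approx(I,D')\approx(I,D).$$
This is a tied replacement, a contradiction. Together with (a), we obtain (Del). □

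Let $Q$ be a literal program with facts $F$ and denied atoms $N$, and put $Z^Q=(Z\cup F)\setminus N$. We call the move from $(U,Z)$ to $(U^Q,Z^Q)$ *direct*.

LEMMA 2. *In a revision of a satisfiable program by a literal program $Q$, the optimal moves are the direct moves whose cost is minimal among direct moves. The classical models of the result are the sets $Z^Q$ for which $\delta(Z,Z^Q)$ is minimal among the there-changes of direct moves.*

PROOF. The SE models of $Q$ are the pairs $(X,Y)$ with $F\subseteq X\subseteq Y$ and $Y\cap N=\emptyset$. For such a pair, $\delta(Z,Z^Q)\sqsubseteq\delta(Z,Y)$, with equality only if $Y=Z^Q$. The same holds for $U$ and $X$. By (D2), every other move is strictly more costly than the direct move from the same source, and its there-change is strictly larger if $Y\ne Z^Q$. Both claims follow by transitivity. □

Now let $\psi=\psi_{k+1}$ be as in (1), with free variables $V_{k+1}$. The idea is to represent the truth of $\psi_j$ by the presence of a non-total SE model. The $j$-th revision lets the models for $\psi_{j-1}$ eliminate the candidates for $\psi_j$ in their group.

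*The program $P$.* A *switch* $x$ consists of two atoms $x,\bar x$ and the rules
$$x\leftarrow{\sim}\bar x,\qquad\bar x\leftarrow{\sim}x,\qquad\leftarrow x,\bar x.$$
We use the following switches:

- each variable $v$ in $V_{\geq0}$;
- $s_0,\dots,s_k$ and $b$;
- for $1\le j\le k$, a switch $a_j$, and a copy $v^j$ of each $v\in V_{\ge j}$.

They are linked by the constraints below, where $1\le j\le k$ and $0\le i,\ell\le k$:
$$\begin{array}{ll}
\leftarrow v,\bar v^j\quad\text{and}\quad\leftarrow\bar v,v^j&(v\in V_{\ge j}),\\
\leftarrow\bar s_0,\dots,\bar s_k\quad\text{and}\quad\leftarrow s_i,s_\ell&(i\ne\ell),\\
\leftarrow b,a_j,&\\
\leftarrow s_\ell,a_j&(\ell\notin\{j-1,j\}),\\
\leftarrow\bar b,s_\ell,\bar a_j&(\ell\in\{j-1,j\}).
\end{array}$$
The admissible settings of the switches correspond to the *states* $\tau=(\alpha,\ell,\beta)$. Here, $\alpha$ is an assignment to $V_{\ge0}$, $s_\ell$ is the unique true switch among $s_0,\dots,s_k$, and $\beta$ is the value of $b$. Copies agree with their originals, and
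$$a_j\text{ is true}\quad\text{iff}\quad\beta=0\text{ and }\ell\in\{j-1,j\}.$$

Next, we add *markers* $w_0,\dots,w_k$ with the rules
$$\begin{array}{ll}
\leftarrow{\sim}w_j\quad\text{and}\quad w_j\leftarrow\bar b,\bar s_j&(0\le j\le k),\\
w_j\leftarrow b&(0\le j<k),\\
w_k\leftarrow b,s_k,&\\
w_0\leftarrow\hat\gamma&(\gamma\text{ a clause of }\varphi).
\end{array}$$
The body $\hat\gamma$ lists $\bar v$ for each literal $v$ of $\gamma$, and $v$ for each literal $\neg v$. It thus holds iff $\alpha$ falsifies $\gamma$.

Finally, for $1\le j\le k$ we take disjoint sets $I_j,D_j$ of new *padding* atoms, whose sizes are given below. The program $P$ denies every atom of $I_j$ and has every atom of $D_j$ as a fact.

*The programs $Q_j$.* Let $K_j$ consist of both atoms of the switch $a_j$ and of each switch $v^j$. For $j=k$, also include both atoms of the switch $b$ and of each switch in $V_k$. The sets $K_j$ are pairwise disjoint. Put $n_j=|K_j|/2$, and let $m$ be the maximum of $m_0$ and all $n_j+1$.

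- In case (Del), take $|I_j|=m$ and $|D_j|=m-n_j-1$. The program $Q_j$ has the facts $I_j$ and denies $K_j\cup D_j\cup\{w_{j-1}\}$.
- In case (Ins), take $|I_j|=m-n_j$ and $|D_j|=m-1$. The program $Q_j$ has the facts $K_j\cup I_j$ and denies $D_j\cup\{w_{j-1}\}$.

The history is computable in polynomial time, and no atom occurs in two of the $Q_j$.

*The invariant.* Each state $\tau$ determines one classical model $Z_0(\tau)$ of $P$. It consists of the corresponding switch atoms, all markers, and all atoms of the sets $D_j$. There are no other classical models. Put $Z_j(\tau)=Z_{j-1}(\tau)^{Q_j}$.

Let $\mu(\tau)=w_\ell$ if $\beta=0$, and $\mu(\tau)=w_k$ if $\beta=1$. Call $\tau$ *live at stage $j$* if one of the following holds:

(L1) $\beta=1$ and $\ell\ne k$;

(L2) $\beta=0$ and $\ell>j$;

(L3) $\beta=0$, $\ell=j$, and $\alpha\models\psi_j$.

CLAIM. *For $0\le j\le k$, the SE models after $j$ revisions are the pairs $(Z_j(\tau),Z_j(\tau))$ for all states $\tau$, and the pairs $(Z_j(\tau)\setminus\{\mu(\tau)\},Z_j(\tau))$ for the states live at stage $j$.*

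For $j=0$, consider a subset of $Z_0(\tau)$ that satisfies the reduct of $P$. It contains all switch and padding atoms of $Z_0(\tau)$, so only markers can be missing. If $\beta=0$, the marker rules force every marker other than $w_\ell$. They force $w_\ell$ exactly if $\ell=0$ and $\alpha\not\models\varphi$. If $\beta=1$, they force $w_0,\dots,w_{k-1}$, and they force $w_k$ exactly if $\ell=k$. This is the claim for $j=0$.

Assume the claim for $j-1$. By Lemma 2, it suffices to consider direct moves. The set $Z_{j-1}(\tau)$ agrees with $Z_0(\tau)$ on all atoms of $Q_j$. Call $Z_0(\tau)\cap K_j$ the *group* of $\tau$; it has $n_j$ elements. The there-change of a direct move belonging to $\tau$ has type $(m,m)$. In case (Del), its insertions are $I_j$, and its deletions are the group together with $D_j\cup\{w_{j-1}\}$. In case (Ins), its deletions are $D_j\cup\{w_{j-1}\}$, and its insertions are $I_j$ together with the complement of the group in $K_j$. Lemma 1 therefore gives:

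(†) There-changes are equal within a group and incomparable between groups.

Hence all direct moves are there-optimal, and the total models are as claimed.

The here-change of a direct move equals its there-change unless the first component of the source lacks $w_{j-1}$. In that case, we call the move *cheap*. Its here-change omits the deletion of $w_{j-1}$ and is strictly smaller by (D2). By the induction hypothesis, cheap moves start precisely from the non-total models of the states with
$$\beta=0,\qquad\ell=j-1,\qquad\alpha\models\psi_{j-1}.$$
Their targets are total, and $a_j$ is true in their groups. By (†), a direct move that is not cheap is optimal iff its group contains no cheap move.

It remains to inspect the other states live at stage $j-1$. The direct move from the non-total model of such a state $\tau$ has the non-total target $(Z_j(\tau)\setminus\{\mu(\tau)\},Z_j(\tau))$.

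- If $\beta=1$ or $\ell>j$, then $a_j$ is false, so the move is optimal.
- If $\beta=0$ and $\ell=j$, the group contains a cheap move iff some $\alpha'$ that agrees with $\alpha$ on $V_{\ge j}$ satisfies $\psi_{j-1}$. So the move is optimal iff $\alpha\models\neg\exists V_{j-1}\psi_{j-1}$, that is, iff $\alpha\models\psi_j$.

The surviving states are exactly those live at stage $j$. This proves the claim.

*The answer sets.* After $k$ revisions, all copies, all switches $a_j$, the switch $b$, and the switches in $V_k$ have been overwritten. Thus
$$Z_k(\alpha,\ell,\beta)=Z_k(\alpha',\ell',\beta')\quad\text{iff}\quad\ell=\ell'\text{ and }\alpha,\alpha'\text{ agree outside }V_k.\tag{3}$$
If $\ell\ne k$, the state $(\alpha,\ell,1)$ is live, so this set is not an answer set. If $\ell=k$, a live state yields this set iff some $\alpha'$ that agrees with $\alpha$ outside $V_k$ satisfies $\psi_k$. The answer sets are therefore the sets $Z_k(\alpha,k,0)$ with $\alpha\models\psi_{k+1}$. Each of them agrees with $\alpha$ on $V_{k+1}$, which completes the proof. □

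### A.2 Proof of Theorem 2

For a given history, let $S_j$ be the set of SE models after $j$ revisions.

LEMMA 3. *For any distance, and also for $*_w$, membership in $S_k$ is in $\Sigma_{k+1}^P$ for fixed $k$, and in PSPACE for unbounded $k$.*

PROOF. Membership in $S_0$ is decidable in polynomial time. Suppose that membership in $S_{j-1}$ is in $\Sigma_j^P$. Then being a move is a $\Sigma_j^P$ condition. The absence of all moves is a $\Pi_j^P$ condition, as is the absence of a move with smaller cost or smaller there-change than a given one. Guessing the move required by Definition 3 places membership in $S_j$ in $\Sigma_{j+1}^P$. For unbounded $k$, evaluate the definition by exhaustive search. The recursion has depth $k$ and needs polynomial space at each level. □

A set $Y$ is an answer set iff $(Y,Y)\in S_k$ and $(X,Y)\notin S_k$ for all $X\subsetneq Y$. This is a conjunction of a $\Sigma_{k+1}^P$ and a $\Pi_{k+1}^P$ condition. Existence is therefore in $\Sigma_{k+2}^P$, and in PSPACE for unbounded $k$. Theorem 1 provides the matching reductions from satisfiability of alternating formulas. This proves part (2).

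For part (1), call a set $\mathcal B$ of costs of moves in a revision step a *basis* if every move of that step has a cost $\succeq$ some member of $\mathcal B$. The basis is empty iff there is no move. By transitivity, a move is optimal iff no member of $\mathcal B$ is strictly below its cost. Likewise, a move is there-optimal iff no member of $\mathcal B$ has a strictly smaller there-change.

LEMMA 4. *Let $\preceq$ be any polynomial-time preorder on changes. Consider a class of histories in which every step has a basis of size polynomial in the size of the history. On this class, deciding whether a given set $Y$ is an answer set is in $\Sigma_2^P$.*

PROOF. Guess sets of costs $\mathcal B_1,\dots,\mathcal B_k$ within the size bound. Define $T_0=SE(P)$. If $\mathcal B_j=\emptyset$, put $T_j=SE(Q_j)$. Otherwise, let $T_j$ consist of those $(X',Y')\in SE(Q_j)$ for which there is some $(U,Z)\in T_{j-1}$ satisfying one of the following:

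- $X'=Y'$, and no member of $\mathcal B_j$ has a there-change $\prec\delta(Z,Y')$;
- $X'\ne Y'$, and no member of $\mathcal B_j$ is $\prec(\delta(U,X'),\delta(Z,Y'))$.

Given the guess, membership in $T_j$ is in NP uniformly in $j$, since a certificate is a chain of at most $j$ earlier pairs. Now verify that:

(i) for all $j$, each member of $\mathcal B_j$ is the cost of a move from $T_{j-1}$ to $SE(Q_j)$;

(ii) for all $j$, each move from $T_{j-1}$ to $SE(Q_j)$ has a cost $\succeq$ some member of $\mathcal B_j$;

(iii) $(Y,Y)\in T_k$;

(iv) $(X,Y)\notin T_k$ for all $X\subsetneq Y$.

Conditions (i) and (iii) are in NP, while (ii) and (iv) are in co-NP.

If $T_{j-1}=S_{j-1}$, then (i) and (ii) for $j$ say precisely that $\mathcal B_j$ is a basis, and in that case $T_j=S_j$. By induction, (i) and (ii) hold for all $j$ iff all the guessed sets are bases, and then $T_k=S_k$. So some guess passes all four tests iff $Y$ is an answer set. □

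Suppose that the distance counts and that the alphabet has $n$ atoms. Choose one cost of a move for each pair of types that occurs. This gives a basis with at most $(n+1)^4$ members, so existence is in $\Sigma_2^P$ for any length. The lemma also covers the two preorders at the end of Section 3.3. The first is total and has bases of size at most one. The second has polynomially many classes of tied changes over a given alphabet.

For hardness, take $\psi_1=\neg\exists V_0\varphi$, with free variables $V_1$. Let $P$ consist of switches for $V_0\cup V_1$, the constraint $\leftarrow{\sim}w$, and the rules $w\leftarrow\hat\gamma$ for the clauses $\gamma$ of $\varphi$. Each assignment $\alpha$ yields a total SE model. It also yields a non-total one, lacking $w$, iff $\alpha\models\varphi$.

Let $Q$ deny both atoms of every switch in $V_0$. All here- and there-changes of direct moves have type $(0,|V_0|)$. By Lemmas 1(a) and 2, all direct moves are optimal. Hence the answer sets of $P\circ Q$ correspond to the models of $\psi_1$, and existence is $\Sigma_2^P$-hard. Longer histories are obtained by appending empty programs, which change nothing by Lemma 2. □

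### A.3 Proof of Theorem 3

(1) Membership follows from Lemma 3. For hardness, take the history of Theorem 1 and $R=\{w_k\leftarrow s_k\}$. All its total SE models contain $w_k$, and the first component of each non-total one lacks $w_k$. So entailment fails iff some state with $\ell=k$ is live at stage $k$, that is, iff $\psi_k$ is satisfiable. Thus entailment holds iff $\psi_{k+1}$ is valid.

(2) Membership again follows from Lemma 3. For containment, use the construction for case (Del) with no padding atoms. Distinct groups are distinct sets of equal size, so (†) still holds. The proof is otherwise unchanged, and each $Q_j$ consists of denials.

For $*_w$, use the same history and weaken the Claim. The non-total models are as stated there. The total models are among those stated, and include those of all states with $\beta=1$. In the induction step, the non-total models are determined as before, since only cheap moves eliminate direct moves, and cheap moves have non-total sources. The direct move from a total model with $\beta=1$ is optimal, because $a_j$ is false in its group. This establishes the weakened claim.

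By (3), every $Z_k(\tau)$ comes from a state with $\beta=1$. So the final SE models are the same as for $*$. □

### A.4 Proof of Theorem 4

Call a set of SE models *closed* if it contains $(X,X)$ whenever it contains $(X,Y)$. Positive programs have closed sets of SE models. We show that, on closed sets, the two distances give the same result, and that this result is closed. This is clear if there is no move.

Otherwise, let $d$ be the least size of a change from a classical model of the first set to one of the second. By closure, all here- and there-changes have size at least $d$. Under both distances, a move is there-optimal iff its there-change $t$ has size $d$. The move between the corresponding total models has cost $(t,t)$. Hence, under both distances, a move is optimal iff both of its changes have size $d$. So the results agree.

If the move from $(U,Z)$ to $(X,Y)$ is optimal, then the move from $(U,U)$ to $(X,X)$ is there-optimal. So the result is closed. □

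### A.5 Proof of Theorem 5

Membership of a pair in $SE(\nabla(\Psi))$ or $SE(\Delta(\Psi))$ is in $\Sigma_2^P$: guess the required tuples and test their minimality in co-NP. As in Section A.2, the existence of an answer set omitting a given atom is then in $\Sigma_3^P$.

For hardness, take $P$ and $Q=Q_1$ from Section A.3(2), with $k=1$. Both are satisfiable. No classical model of $P*Q$ contains $w_0$, and every classical model of $Q*P$ does. By (2), the answer sets of $\nabla(\langle P,Q\rangle)$ are therefore those of $P*Q$ together with those of $Q*P$.

Thus, for both $\nabla(\langle P,Q\rangle)$ and $\Delta(\langle Q,P\rangle)$, the atom $w_0$ belongs to all answer sets iff $P*Q$ has none. This is $\Pi_3^P$-hard by Theorem 3. □

### A.6 Proof of Theorem 6

LEMMA 5. *Under any distance, if $Q$ has at most $r$ rules, then every optimal move into $SE(Q)$ has a there-change of size at most $r$ and a here-change of size at most $2r$.*

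PROOF. Consider an optimal move from $(U,Z)$ to $(X,Y)$. For each rule of $Q$, choose an atom whose value in $Y$ makes the rule true, and let $K$ be the set of these atoms. Let $Y'$ agree with $Y$ on $K$ and with $Z$ elsewhere. Then $(Y',Y')\in SE(Q)$ and $\delta(Z,Y')\sqsubseteq\delta(Z,Y)$. By (D2) and optimality, $Y'=Y$. So $Y$ and $Z$ differ only on $K$.

Choose $K'$ in the same way for $X$ and $Q^Y$. Let $X'$ agree with $X$ on $K'$ and with $U\cap Y$ elsewhere. Then $(X',Y)\in SE(Q)$. Outside $K'$, the change $\delta(U,X')$ only deletes atoms of $U\setminus Y$, and $\delta(U,X)$ deletes these too. Hence $\delta(U,X')\sqsubseteq\delta(U,X)$, and optimality gives $X'=X$. So $X$ and $U$ differ only on $K'\cup(U\setminus Y)$. As $U\setminus Y\subseteq Z\setminus Y\subseteq K$, this set has at most $2r$ elements. □

The costs of the optimal moves form a basis. In case (2), Lemma 5 bounds its size by $(2n+1)^{3r}$, where $n$ is the size of the alphabet $\mathcal A$. In case (1), Section A.2 supplies a basis of polynomial size. In both cases, Lemma 4 applies.

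From the history we can therefore compute, in polynomial time, a formula $\theta$ in disjunctive normal form over $\mathcal A\cup V\cup W$ such that the answer sets are the models of $\exists V\forall W\theta$. Apply the saturation construction of Section 2.2 to $\forall W\theta$, with free variables $\mathcal A\cup V$. The resulting disjunctive program simulates the history. □

### A.7 Proof of Theorem 7

*Only-if direction.* Let $L\in\Pi_{k+1}^P$. For each $n$, the words of length $n$ in $L$ are the models of a polynomial-size alternating formula with $k+1$ blocks. Apply Theorem 1 to it. Take as advice a simulating history of length $k-1$ and polynomial size.

A word belongs to $L$ iff some answer set of the advice agrees with it on the free variables of the formula. By Lemma 3, checking an answer set of a history of length $k-1$ is a conjunction of a $\Sigma_k^P$ and a $\Pi_k^P$ condition. Hence $L\in\Sigma_{k+1}^P/\mathrm{poly}$.

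*If direction.* Checking an answer set of a history of length $k$ is a conjunction of a $\Sigma_{k+1}^P$ and a $\Pi_{k+1}^P$ condition. By assumption, it is therefore in $\Sigma_{k+1}^P/\mathrm{poly}$. Fix a history over $\mathcal A$ and the appropriate advice. Its answer sets are then the models of a polynomial-size formula $\exists V\psi$, where $\psi$ is alternating with $k$ blocks and has free variables $\mathcal A\cup V$.

If $k\ge2$, Theorem 1 turns $\psi$ into a history of length $k-1$. If $k=1$, the saturation construction turns $\psi$ into a program. In either case, restricting the answer sets to $\mathcal A$ gives the models of $\exists V\psi$, as required. □
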